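\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amsmath,amssymb,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}
\newcommand\prf{\paragraph{Proof.}}
\newcommand\qed{\hfill$\square$\medskip}
\newcommand\K{\mathbf{K}}\newcommand\Ks{\mathbf{Ks}}\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}\newcommand\ch{\mathcal{H}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\dd{\mathbf{d}}\newcommand\tb{\mathbf{t}}
\newcommand\Dec{\mathcal{D}}
\newcommand\lea{<^+}\newcommand\gea{>^+}
\newcommand\eps{\varepsilon}

\begin{document}
\title{A Universal Quantum Outlier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $n$ bit string is typical for some model of complexity about $n$. We show that this fails badly for pure quantum states, where models are density matrices with rational entries and typicality is measured by G\'acs's randomness deficiency. The image of an elementary $n$ qubit projector $P$ of rank $2^m$ contains a single state whose deficiency is at least $m-2\log\K(\sigma)-\I(P;\ch)-O(\log n)$ for every model $\sigma$, where $\ch$ is the halting sequence. The coefficient 2 is optimal: every $n$ qubit state has bounded deficiency for some model of complexity $O(\sqrt n\,2^{n/2})$. We also find the worst case deficiency at every model complexity above $O(\log n)$ and every approximation error up to $1/16$, to within a logarithmic term and a constant factor in the error. It follows that a quantum code with positive rate, vanishing error and a simple computable decoder must use outliers, for any elementary source and however exotic its encoder is.
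\end{abstract}

\section{Introduction}

Algorithmic statistics judges how well a probability $p$ explains a string $x$ by the randomness deficiency
$$\dd(x|p)=\lfloor-\log p(x)\rfloor-\K(x|p).$$
Strings of large deficiency are the outliers of $p$. G\'acs \cite{Gacs01} gave the corresponding score for a quantum state $\rho$ and a density matrix $\sigma$,
$$\dd(\rho|\sigma)=\log\Tr\rho\,\tb_\sigma,$$
with $\tb_\sigma$ a universal test. Epstein showed that sampling methods produce outliers \cite{Epstein21}, and then proved a quantum counterpart \cite{Epstein23} (see also \cite{EpsteinEL23}). Relative to an $n$ qubit state $\sigma$, the image of an elementary projector $P$ of rank $2^m$ contains a state of deficiency at least $3m-2n-\I(P;\ch)$, up to logarithmic terms. The term $\I(P;\ch)$, the information that the halting sequence has about $P$, exempts the so-called exotic projectors.

That outlier depends on $\sigma$, and a statistician who meets an outlier can respond by changing the model. Does this always work? For strings this is Kolmogorov's question about non-stochastic objects, and it has been answered \cite{Shen83,GTV01,VV04}; see \cite{VS17} for a survey and \cite{Vovk26} for recent work. With logarithmic precision, the worst $n$ bit string has deficiency $n-k$ for its best model of complexity $k\le n$. Each bit spent on the model removes a bit of deficiency, and $n$ bits remove all of it.

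We answer the question for pure quantum states, with elementary density matrices as the models. There are three results.

Theorem \ref{thr:universal} exchanges the quantifiers of the quantum outlier theorem. A large elementary projector that is not exotic contains one state that is an outlier for all models of subexponential complexity. Its deficiency decreases only by $2\log\K(\sigma)$.

Theorem \ref{thr:tradeoff} shows that this is the true rate. Suppose the model has complexity at most $k$, where $k$ exceeds a constant multiple of $\log n$, and the state may be perturbed with infidelity $\eps\le1/16$. Then the worst case deficiency of an $n$ qubit pure state is
$$\max\{0,\ n-2\log k-\Theta(\eps k)\}\pm O(\log n).$$
At $\eps=0$, outliers disappear when $k$ is about $2^{n/2}$. This is the square root of the number of bits needed to write down a generic state to constant accuracy. The linear law for strings reappears at constant $\eps$.

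Theorem \ref{thr:codes} concerns the conclusion drawn in \cite{Epstein23}, that quantum codes must use outliers. We prove a form of it with no halting term. Let $m$ qubits be encoded into $n$ qubits with error $\eps\le1/64$, for an elementary source and a decoder that is simple given the source. The encoder may know the message, be uncomputable, and exploit the fact that the decoder need not halt. Still, some message has only codewords of deficiency at least $m-2\log n-O(\eps n+\log m)$. For $n\geq 2m$ a suitable source attains this bound, up to the constants. The classical analogue is false, since a padded shortest program is a nearly random codeword for any string. That is the finite form of the Ku\v cera--G\'acs theorem \cite{Kucera85,Gacs86}.

The lower bounds keep a short list of basis vectors that refutes every model enumerated so far. The list is updated by a weighted version of the merging method of Bentley and Saxe \cite{BS80}, and projectors are handled with the stochasticity method of \cite{Levin16,Epstein21,Epstein23}. The upper bounds come from a prediction lemma for arbitrary sequences of density matrices. Its starting point, that an arbitrary sequence is predictable at a random time and scale, is due to Drucker \cite{Drucker13}; see also \cite{QV19}. Those results bound an additive error in the prediction of a scalar. We need a multiplicative bound in the operator order, with a remainder of order $n/k^2$. This exponent was suggested by Shields's Hardy inequality for triangular matrices \cite{Shields83}, which the proof does not use.

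\section{Conventions}

Logarithms are binary and $y^+=\max\{y,0\}$. The signs $\lea$ and $\gea$ denote inequality up to an additive constant. All implied constants depend only on the universal machine. Throughout, $n\geq2$ and $N=2^n$.

$\K$ is prefix complexity, $\ch$ is the halting sequence, and $\I(x;\ch)=\K(x)-\K(x|\ch)$. Finite objects are identified with their codes. The stochasticity of $x$ is
$$\Ks(x)=\min_Q\big\{\K(Q)+3\log\max\{\dd(x|Q),1\}\big\},$$
where $Q$ ranges over rational probabilities of finite support.

\begin{lmm}[\cite{Levin16,Epstein21}]\label{lmm:ks}
$\Ks(x)\le\I(x;\ch)+O(\log\max\{\I(x;\ch),2\})$.
\end{lmm}

For Hermitian matrices, $A\le B$ means that $B-A$ is positive semidefinite. For a scalar $u$, $A+u$ means $A+uI$. The norm $\|A\|$ is the operator norm. A matrix is \emph{elementary} if its entries lie in $\mathbb Q+i\mathbb Q$, and an \emph{elementary basis} is the list of columns of an elementary unitary. Elementary density matrices are dense among density matrices. By the Cayley transform, the same holds for unitaries. A \emph{model} is an elementary density matrix. A unit vector $\psi$ also stands for the state $\ket\psi\bra\psi$.

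A program lower computes $T$ if it enumerates elementary matrices $0\le T^1\le T^2\le\cdots$, and then $\Tr\rho T$ means $\sup_j\Tr\rho T^j$. If $\Tr\sigma T\le1$, we call $T$ a $\sigma$-test. We write $\K(T|\sigma)$ for the length of the shortest prefix-free program that lower computes $T$ from $\sigma$. The usual weighted sum of all tests gives a $\sigma$-test $\tb_\sigma$, lower computable uniformly in the model $\sigma$, such that for all $\sigma$-tests $T$ and all states $\rho$,
\begin{equation}\label{eq:univ}
\log\Tr\rho\,\tb_\sigma\gea\log\Tr\rho T-\K(T|\sigma).
\end{equation}

\begin{dff}[Deficiency and Best Fit]
For a model $\sigma$, a density matrix $\rho$ and a pure state $\psi$, let
$$\dd(\rho|\sigma)=\log\Tr\rho\,\tb_\sigma,\qquad
\dd_\eps(\psi|\sigma)=\inf\{\dd(\rho|\sigma):\bra\psi\rho\ket\psi\geq1-\eps\}.$$
With $\psi$ and $\sigma$ ranging over pure states and models on $n$ qubits, let
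$$\beta_n(k,\eps)=\sup_\psi\ \min_{\K(\sigma)\le k}\dd_\eps(\psi|\sigma).$$
\end{dff}

Thus $\dd_0=\dd$. The identity matrix is a test, so $\dd\gea0$. We use two published results from analysis.

\begin{lmm}[Ball \cite{Ball01}]\label{lmm:ball}
Let $v_j$ be finitely many unit vectors in a complex Hilbert space, and let $p_j\geq0$ with $\sum_jp_j\le1$. Some unit vector $\phi$ has $|\braket{v_j|\phi}|^2\geq p_j$ for all $j$.
\end{lmm}

\begin{lmm}[Lieb \cite{Lieb73}]\label{lmm:lieb}
For Hermitian $H$, the map $M\mapsto\Tr\exp(H+\ln M)$ is concave on positive definite matrices.
\end{lmm}

\section{Results}

\begin{thr}\label{thr:universal}
Let $P$ be an elementary $n$ qubit projector of rank $2^m$. There is a unit vector $\phi\in\mathrm{Image}(P)$ such that for every $n$ qubit model $\sigma$,
$$\dd(\phi|\sigma)\geq m-2\log\K(\sigma)-\I(P;\ch)-O(\log n).$$
\end{thr}

The state will be built from the vectors supplied by the next lemma. One term $\log\K(\sigma)$ pays for the number of these vectors. The other pays for finding the right one when only $\sigma$ is known.

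\begin{lmm}\label{lmm:witness}
Let $G$ be an elementary basis on $n$ qubits and let $k,b\geq1$ be integers. There is a set $X\subseteq G$ with $|X|\le k/b+1$ such that for each $n$ qubit model $\sigma$ with $\K(\sigma)\le k$, some $g\in X$ satisfies
$$\dd(\rho|\sigma)\gea n+\log\bra g\rho\ket g-\log k-3b-\K(G,k,b)\qquad\text{for all }\rho.$$
\end{lmm}

\prf
Put $a=2^b$. We describe an algorithm with input $(G,k,b)$. It enumerates the $n$ qubit models of complexity at most $k$, of which there are at most $2^k$. It gives each model a weight $w_\sigma\geq1$ and keeps the models partitioned into buckets. Each bucket has a \emph{witness} $g\in G$ such that
\begin{equation}\label{eq:light}
\bra g\sigma\ket g\le(16a)^2/N\qquad\text{for all $\sigma$ in the bucket.}
\end{equation}
The weight $W$ of a bucket is the sum of the weights of its members. Let $\Phi$ be the sum of $\sqrt W$ over all buckets.

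A nonempty set of models with total weight $W$ is \emph{split} into buckets as follows. By averaging over $G$, some $g\in G$ has $\sum_\sigma w_\sigma\bra g\sigma\ket g\le W/N$. The models satisfying (\ref{eq:light}) for the first such $g$ become a bucket with witness $g$. By Markov's inequality the others have total weight at most $W/(16a)^2$, and we repeat the step on them until none remain. Summing a geometric series, the new buckets contribute at most $\sqrt W/(1-\frac1{16a})$ to $\Phi$.

A newly enumerated model gets weight 1 and a bucket of its own, which raises $\Phi$ by 1. The \emph{class} of a bucket is $\lfloor(\log W)/2b\rfloor$. As long as two buckets have the same class, we \emph{merge} them: we take their union, multiply the weight of each member by $1+\frac1{2a}$, and split.

A merge does not increase $\Phi$. The two old weights $W_1,W_2$ differ by a factor of less than $a^2$. So with $W=W_1+W_2$,
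$$\big(\sqrt{W_1}+\sqrt{W_2}\big)^2\geq\Big(1+\frac{2a}{1+a^2}\Big)W\geq\Big(1+\frac1a\Big)W\geq\frac{1+\frac1{2a}}{(1-\frac1{16a})^2}\,W.$$
Hence $\Phi\le2^k$ at all times, and no bucket ever weighs more than $4^k$. A model therefore takes part in at most $2k/\log(1+\frac1{2a})\le4ka$ merges, and the buckets eventually stop changing. The final buckets have distinct classes in $[0,k/b]$. Let $X$ be the set of their witnesses.

Let $g$ be the final witness of $\sigma$. It is one of the at most $4ka+1$ witnesses that the algorithm successively assigns to $\sigma$. Giving its position in this list by a fixed length code yields $\K(g|\sigma)\lea\K(G,k,b)+\log k+b$. By (\ref{eq:light}), $N(16a)^{-2}\ket g\bra g$ is a $\sigma$-test. Now apply (\ref{eq:univ}).
\qed

\paragraph{Proof of Theorem \ref{thr:universal}.}
Put $M=2^m$. Since $\dd\gea0$, we may assume that $M>n$ and $\I(P;\ch)\le n$, and consider only models with $\K(\sigma)\le N$. Call a basis \emph{flat} for a projector $B$ of rank $M$ if $\bra gB\ket g>M/8N$ for each of its vectors $g$. We first find a simple flat basis for $P$.

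Let $g$ be a uniformly random unit vector. If $M<N$, then $\bra gB\ket g$ has the law $\mathrm{Beta}(M,N-M)$ of the $M$th smallest among $N-1$ independent uniform points of $[0,1]$. So, for any $M\le N$,
$$\Pr\big(\bra gB\ket g\le M/8N\big)\le\binom{N-1}{M}\Big(\frac M{8N}\Big)^M\le(e/8)^M\le2^{-M}.$$
A Haar random basis is thus flat for $B$ with probability at least $1-N2^{-M}\geq1/2$.

Let $Q$ realize $\Ks(P)$, and put $\delta=\max\{\dd(P|Q),1\}$. Let $q$ be the least power of two above $2\delta+C\log n$, where $C$ is a large constant. Given $q$ bases, let $\mathcal B$ be the set of $n$ qubit projectors of rank $M$ in the support of $Q$ for which none of the bases is flat. For independent Haar random bases, $\E\,Q(\mathcal B)\le2^{-q}$. Flatness is an open condition and the support of $Q$ is finite. Hence there are $q$ elementary bases with $Q(\mathcal B)\le2^{-q}$, and a search finds them from $(Q,q,n,m)$.

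The restriction of $2^qQ$ to $\mathcal B$ has mass at most 1. So $P\in\mathcal B$ would imply $\dd(P|Q)\gea q-\K(q,n,m)$. As $\K(q,n,m)=O(\log\log q+\log n)$, this contradicts $\dd(P|Q)\le\delta$ when $C$ is large. Therefore one of the $q$ bases, say $G$, is flat for $P$. By Lemma \ref{lmm:ks},
$$\K(G)\lea\K(Q)+\K(q,n,m)+\log q\le\Ks(P)+O(\log n)\le\I(P;\ch)+O(\log n).$$

For each $k\in\{1,2,4,\dots,N\}$, let $X_k$ be given by Lemma \ref{lmm:witness} for $(G,k,1)$. Apply Lemma \ref{lmm:ball} in the space $\mathrm{Image}(P)$ to the vectors $Pg/\|Pg\|$, where the pair $(k,g)$ with $g\in X_k$ has weight $1/((n+1)(k+1))$. We get a unit vector $\phi\in\mathrm{Image}(P)$ with
$$|\braket{g|\phi}|^2\geq\frac{M}{8N(n+1)(k+1)}\qquad\text{for all such }(k,g).$$
Given $\sigma$, let $k$ be the least power of two with $k\geq\K(\sigma)$. Lemma \ref{lmm:witness} gives $\dd(\phi|\sigma)\geq m-2\log k-\K(G)-O(\log n)$, as required.
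\qed

\subsection{The Best Fitting Models}

\begin{thr}\label{thr:tradeoff}
There is a constant $c>0$ such that the following hold for $0\le\eps\le1/16$.
\begin{enumerate}
\item[(a)] For $k\geq1$, \ $\beta_n(k,\eps)\geq(n-2\log k-96\eps k)^+-O(\log n)$.
\item[(b)] For $k\geq c^{-1}\log n$, \ $\beta_n(k,\eps)\le(n-2\log k-c\eps k)^++O(\log n)$.
\item[(c)] Every $n$ qubit pure state $\psi$ has a model $\sigma$ with $\K(\sigma)=O(\sqrt n\,2^{n/2})$ and $\dd(\psi|\sigma)=O(1)$. If $\eps>0$, it also has a model with $\K(\sigma)=O(n/\eps)$ and $\dd_\eps(\psi|\sigma)=O(1)$.
\end{enumerate}
\end{thr}

By part (c), the coefficient 2 in Theorem \ref{thr:universal} cannot be lowered, even for $P=I$.

We begin with the prediction lemma, which does not involve computability. Let $\rho_0,\dots,\rho_{3^\ell-1}$ be $n$ qubit density matrices. Write each index as a ternary word of length $\ell$, most significant digit first. For a ternary word $w$, let $A[w]$ be the average of the $\rho_t$ whose index begins with $w$. For an index $s=s_1\cdots s_\ell$, define
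$$\pi_s=\frac1\ell\sum_{i:\,s_i=1}A[s_1\cdots s_{i-1}0].$$
This matrix has trace at most 1 and depends only on the $\rho_t$ with $t<s$.

\begin{lmm}\label{lmm:predict}
There is a constant $c_0$ such that for all integers $\ell\geq1$ and $r\geq0$, at least $1/40$ of the indices $s$ have the following property. There are a convex combination $R$ of the $\rho_t$ with $t>s$ and a matrix $E\geq0$ such that
$$R\le48\pi_s+\frac{c_0n}{2^r\ell^2}\,I+E,\qquad\Tr E\le\frac{c_0r}\ell.$$
\end{lmm}

\prf
Choose $s$ uniformly at random, and put $A_i=A[s_1\cdots s_i]$ and $\theta=384/\ell$. When we consider step $i\in\{1,\dots,\ell\}$, we write $A=A_{i-1}$ and $A^{(j)}=A[s_1\cdots s_{i-1}j]$ for $j=0,1,2$. These matrices are determined before $s_i$ is drawn. Since $A=\frac13\sum_jA^{(j)}$, we have $0\le A^{(j)}\le3A$.

\medskip\noindent\emph{Most steps are good.}
Call step $i$ \emph{good} if
\begin{equation}\label{eq:good}
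A-A^{(0)}\le\tfrac14(A+\theta).
\end{equation}
Let $V_j=(A+\theta)^{-1/2}(A^{(j)}-A)(A+\theta)^{-1/2}$. The eigenvalues of $V_j$ exceed $-1$, and $\sum_jV_j=0$. So the conditional expected decrease of $\ln\det(I+A_i/\theta)$ at step $i$ is
$$\tfrac13\sum_j\Tr\big(V_j-\ln(I+V_j)\big)\geq0.$$
If the step is not good, then $V_0$ has an eigenvalue $y<-1/4$. Then $y-\ln(1+y)\geq y^2/2>1/32$, and the decrease is at least $1/96$. But $\ln\det(I+A_i/\theta)$ always lies in $[0,1/\theta]$. So the expected number of steps that are not good is at most $96/\theta=\ell/4$.

Let $J$ be the set of good steps with $s_i=1$. Then $\E|J|\geq\ell/4$ and $|J|\le\ell$, which gives
\begin{equation}\label{eq:J}
\Pr(|J|\geq\ell/8)\geq1/8.
\end{equation}

\medskip\noindent\emph{Resolvent increments.}
For $u>0$ let $F_u(A)=u(A+u)^{-1}$, so that $0\le F_u(A)\le I$. At step $i$ put
$$\Delta_j=F_u(A^{(j)})-F_u(A),\qquad W_u=W_{u,i}=\tfrac13\sum_j\Delta_j,$$
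and let $S_u=\sum_{i=1}^\ell W_{u,i}$. Write $B=A+u$, $B_j=A^{(j)}+u$ and $D_j=A^{(j)}-A$. The resolvent identity gives
$$\Delta_j=-uB^{-1}D_jB_j^{-1}=-uB^{-1}D_jB^{-1}+uB^{-1}D_jB_j^{-1}D_jB^{-1}.$$
Since $\sum_jD_j=0$ and $uB_j^{-2}\le B_j^{-1}$, it follows that
\begin{equation}\label{eq:W}
W_u=\frac u3\sum_jB^{-1}D_jB_j^{-1}D_jB^{-1}\geq\frac13\sum_j\Delta_j^2\geq0.
\end{equation}
We claim that
\begin{equation}\label{eq:S}
\E\Tr S_u\le1/u,\qquad\E\|S_u\|\le5n.
\end{equation}
The first bound follows by telescoping:
$$\E\Tr S_u=\E\Tr\big(F_u(A_\ell)-F_u(A_0)\big)\le\Tr A_0(A_0+u)^{-1}\le1/u.$$
For the second we use a supermartingale in the manner of Tropp \cite{Tropp11}. We have $\|\Delta_j\|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. So (\ref{eq:W}) gives $\frac13\sum_je^{-\Delta_j/2}\le I-W_u/4$. As $\ln M\le M-I$ for positive definite $M$,
$$\ln\Big(\tfrac13\sum_je^{-\Delta_j/2}\Big)\le-W_u/4.$$
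By Lemma \ref{lmm:lieb} and the monotonicity of $\Tr\exp$, the process
$$Z_i=\Tr\exp\Big(\tfrac14\sum_{i'\le i}W_{u,i'}-\tfrac12F_u(A_i)\Big)$$
is a supermartingale. Now $Z_0\le N$ and $Z_\ell\geq\exp(\|S_u\|/4-1/2)$. Jensen's inequality yields $\E\|S_u\|\le4\ln N+2\le5n$.

\medskip\noindent\emph{Domination at a good step.}
We claim that at a good step $i$,
\begin{equation}\label{eq:dom}
A\le2A^{(0)}+108\,Y_i,\qquad\text{where }\ Y_i=\theta W_{\theta,i}+\int_0^\theta W_{u,i}\,du.
\end{equation}
Put $D=A-A^{(0)}$ and fix a vector $h$. Let $h_u=F_u(A)h$ and
$$\alpha=\bra hA\ket h,\qquad y_1=\int_0^\theta\bra hW_u\ket h\,du,\qquad y_2=\theta\bra hW_\theta\ket h.$$
Keeping only the term $j=0$ in (\ref{eq:W}) and using $B_0\le3B$, we obtain
\begin{equation}\label{eq:Dh}
\|(A+u)^{-1/2}Dh_u\|^2\le9u\bra hW_u\ket h.
\end{equation}
The derivative of $h_u$ in $u$ is $h_u'=A(A+u)^{-2}h$. Since $\int_0^\infty u\lambda^2(\lambda+u)^{-3}du=\lambda/2$ for $\lambda\geq0$,
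\begin{equation}\label{eq:hprime}
\int_0^\theta u\,\|(A+u)^{1/2}h_u'\|^2\,du\le\alpha/2.
\end{equation}
As $u\to0$, $h_u$ tends to a vector in $\ker A$. The matrix $D$ vanishes there, because $0\le A^{(0)}\le3A$. So (\ref{eq:Dh}), (\ref{eq:hprime}) and the Cauchy--Schwarz inequality give
$$\bra{h_\theta}D\ket{h_\theta}=\int_0^\theta2\,\mathrm{Re}\bra{h_u'}D\ket{h_u}\,du\le6\sqrt{\alpha y_1/2}.$$
The remainder $f=h-h_\theta=A(A+\theta)^{-1}h$ satisfies $\bra f(A+\theta)\ket f\le\alpha$. Hence $\bra fD\ket f\le\alpha/4$ by (\ref{eq:good}), and $2\,\mathrm{Re}\bra fD\ket{h_\theta}\le6\sqrt{\alpha y_2}$ by (\ref{eq:Dh}). Adding the three estimates,
$$\bra hD\ket h\le\frac\alpha4+\sqrt{54\,\alpha(y_1+y_2)}\le\frac\alpha2+54(y_1+y_2).$$
This holds for every $h$, which proves (\ref{eq:dom}).

\medskip\noindent\emph{Conclusion.}
We write $\sum_iY_i=\theta S_\theta+\int_0^\theta S_u\,du$ as a sum $Y'+Y''$ of positive semidefinite matrices. If $r=0$, take $Y''=0$. If $r\geq1$, take $Y'=\int_0^{2^{1-r}\theta}S_u\,du$. In both cases (\ref{eq:S}) gives $\E\|Y'\|\le10n\theta2^{-r}$ and $\E\Tr Y''\le r$. By Markov's inequality and (\ref{eq:J}), with probability at least $\frac18-\frac2{20}=\frac1{40}$ we have
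$$|J|\geq\ell/8,\qquad\|Y'\|\le200\,n\theta2^{-r},\qquad\Tr Y''\le20r.$$
For such $s$, let $R$ be the average of $A[s_1\cdots s_{i-1}2]$ over $i\in J$. Since $s_i=1$ for these $i$, $R$ is a convex combination of the $\rho_t$ with $t>s$. By (\ref{eq:dom}),
$$R\le\frac{24}\ell\sum_{i\in J}A_{i-1}\le48\pi_s+\frac{2592}\ell\,(Y'+Y'').$$
Take $E=2592\,Y''/\ell$ and recall that $\theta=384/\ell$.
\qed

We now run this prediction against the tests. The outcome is a short list of models that between them accept every state, a finite relative of Levin's neutral measure \cite{Levin76}.

A \emph{test family} assigns a matrix $T(s,\nu)\geq0$ to each index $s<3^\ell$ and each $n$ qubit model $\nu\geq I/2N$. It must be lower computable uniformly in $(s,\nu)$, and satisfy $\sum_s\Tr\nu_sT(s,\nu_s)\le3^\ell$ for every choice of such models $\nu_s$. In particular each $T(s,\nu)$ is finite. The basic example is $T(s,\nu)=\tb_\nu$.

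\begin{lmm}\label{lmm:models}
There are a constant $c_1\geq1$ and an algorithm with the following property. Its input is a test family and integers $n$, $\ell\geq1$ and $0\le r\le\ell/c_1$. Put
$$\Gamma=1+\frac{nN}{2^r\ell^2}.$$
The algorithm enumerates models $\nu_0,\dots,\nu_p\geq I/2N$, where $p<3^\ell$. For every unit vector $\psi$ there are an index $s\le p$ and a unit vector $\phi$ with
$$|\braket{\phi|\psi}|^2\geq1-c_1r/\ell,\qquad\bra\phi T(s,\nu_s)\ket\phi\le c_1\Gamma.$$
\end{lmm}

\prf
Let $c_2$ be an integer with $c_2\geq40(96+2c_0)+c_0$, and put $c_1=4c_2$ and $\gamma=r/(\ell\Gamma)$. Once $\nu_s$ is defined, write
$$T_s=T(s,\nu_s),\qquad\hat T_s=T_s(I+\gamma T_s)^{-1}.$$
The function $y/(1+\gamma y)$ is operator monotone on $[0,\infty)$, so $\hat T_s$ is lower computable. Also $\hat T_s\le T_s$ and $\gamma\hat T_s\le I$.

The algorithm works in stages $s=0,1,\dots,3^\ell-1$. At the start of stage $s$ it has found elementary density matrices $\rho_0,\dots,\rho_{s-1}$, and these determine $\pi_s$. It outputs the model
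$$\nu_s=\tfrac12\pi_s+\big(1-\tfrac12\Tr\pi_s\big)I/N.$$
It then searches for an elementary density matrix $\rho_s$ such that
\begin{equation}\label{eq:search}
\Tr\rho_s\hat T_{s'}>c_2\Gamma\qquad\text{for all }s'\le s.
\end{equation}
This condition is computably enumerable, so the search succeeds whenever such a matrix exists.

Suppose that all $3^\ell$ searches succeed. Fewer than $1/40$ of the indices have $\Tr\nu_sT_s>40$. So some $s$ has both $\Tr\nu_sT_s\le40$ and the property of Lemma \ref{lmm:predict}. Since $\pi_s\le2\nu_s$ and $I\le2N\nu_s$, that lemma gives $R\le(96+2c_0)\Gamma\nu_s+E$. Moreover $\Tr E\hat T_s\le c_0\Gamma$, because $E=0$ when $r=0$, and $\hat T_s\le I/\gamma$ otherwise. Hence $\Tr R\hat T_s\le c_2\Gamma$. But $R$ is a convex combination of matrices $\rho_t$ with $t>s$, which contradicts (\ref{eq:search}).

So the search at some stage $p$ never ends. Condition (\ref{eq:search}) is open, and therefore no density matrix at all satisfies it at stage $p$. In particular, every unit vector $\psi$ has an index $s\le p$ with $\bra\psi\hat T_s\ket\psi\le c_2\Gamma$.

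If $r=0$, take $\phi=\psi$. Otherwise let $v=(I+\gamma T_s)^{-1}\psi$. Computing in an eigenbasis of $T_s$,
$$\bra vT_s\ket v+\gamma^{-1}\|\psi-v\|^2=\bra\psi\hat T_s\ket\psi\le c_2\Gamma.$$
Thus $\|\psi-v\|^2\le c_2r/\ell\le1/4$, so $\|v\|\geq1/2$. The vector $\phi=v/\|v\|$ satisfies $\bra\phi T_s\ket\phi\le4c_2\Gamma$ and $1-|\braket{\phi|\psi}|^2\le\|\psi-v\|^2$.
\qed

\paragraph{Proof of Theorem \ref{thr:tradeoff}.}
(a) Let $k'$ be the least power of two with $k'\geq k$, and put $b=\lfloor16\eps k'\rfloor+1$. We may assume that $k'\le N$ and $b\le n$, since otherwise the bound follows from $\dd\gea0$. Apply Lemma \ref{lmm:witness} to $(G,k',b)$ with $G$ the standard basis, so that $\K(G,k',b)=O(\log n)$. If $X$ is empty, there are no models to consider. Otherwise $L=|X|$ satisfies $L\le2k'$ and $\eps L\le1/8$. Let
$$\psi=L^{-1/2}\sum_{g\in X}g.$$
Each $g\in X$ equals $L^{-1/2}\psi+v$ with $v\perp\psi$ and $\|v\|\le1$. If $\bra\psi\rho\ket\psi\geq1-\eps$, then $\bra v\rho\ket v\le\eps$, and so
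$$\|\rho^{1/2}g\|\geq\sqrt{(1-\eps)/L}-\sqrt\eps\geq\frac1{2\sqrt L}.$$
Lemma \ref{lmm:witness} now gives $\dd(\rho|\sigma)\geq n-2\log k'-3b-O(\log n)$ whenever $\K(\sigma)\le k$. Finally, $3b\le96\eps k+3$.

(b) Apply Lemma \ref{lmm:models} to the family $T(s,\nu)=\tb_\nu$. Each model that it outputs has $\K(\nu_s)\lea2\ell+\K(n,\ell,r)$. If $r\le\eps\ell/c_1$, then every $\psi$ has $\dd_\eps(\psi|\nu_s)\le\log(c_1\Gamma)$ for some $s$.

Let $\ell$ be the largest power of two not exceeding $\min\{k/4,N\}$, and let $r=\min\{n,\lfloor\eps\ell/c_1\rfloor\}$. Then $\K(\nu_s)\le k/2+O(\log n)\le k$, provided $c$ is small enough. Also
$$\log\Gamma\le(n-2\log\ell-r)^++\log n+1.$$
The first term vanishes if $\ell=N$ or $r=n$. In the remaining case $\ell>k/8$ and $r>\eps k/(8c_1)-1$, which gives the bound.

(c) Argue as in (b), first with $(\ell,r)=(\lceil\sqrt{nN}\rceil,0)$ and then with $(\ell,r)=(\lceil c_1n/\eps\rceil,n)$. In both cases $\Gamma\le2$ and $\K(\nu_s)=O(\ell)$.
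\qed

\subsection{Codes with Exotic Encoders}

A \emph{decoder} $\Dec$ from $n$ qubits to $m$ qubits is a program that enumerates a finite or infinite sequence of completely positive maps with elementary Choi matrices. Their sum, also written $\Dec$, must not increase the trace. The $j$th map describes the event that decoding halts at step $j$, and halting is not required. A \emph{message} is an $m$ qubit pure state $\psi$. An \emph{$\eps$-codeword} for $\psi$ is any $n$ qubit density matrix $\rho$ with $\bra\psi\Dec(\rho)\ket\psi\geq1-\eps$. Nothing is assumed about how codewords are chosen. The source is an $n$ qubit model $\sigma$.

\begin{thr}\label{thr:codes}
There is a constant $c>0$ such that the following hold for $m\geq2$ and $0\le\eps\le1/64$.
\begin{enumerate}
\item[(a)] For every $n$ qubit model $\sigma$ and every decoder $\Dec$ from $n$ qubits to $m$ qubits, there is a message all of whose $\eps$-codewords $\rho$ satisfy
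$$\dd(\rho|\sigma)\geq m-2\log n-384\eps n-\K(\Dec|\sigma)-O(\log m).$$
\item[(b)] For every $n\geq2m$ there are an $n$ qubit model $\sigma$ and a decoder with $\K(\Dec|\sigma)=O(\log m)$, such that every message has an $\eps$-codeword $\rho$ with
$$\dd(\rho|\sigma)\le(m-2\log n-c\eps n)^++O(\log m).$$
\end{enumerate}
\end{thr}

\prf
(a) Let $\K'$, $\tb'$ and $\dd'$ be relativized to the pair $(\sigma,\Dec)$. The proof of Theorem \ref{thr:tradeoff}(a) relativizes, with constants that do not depend on this pair.

Add up consecutive maps of the decoder until their sum $\mathcal E$ has $\Tr\mathcal E(I)\geq1/4$, and then begin a new sum. Since $\Tr\Dec(I)\le N$, at most $4N$ sums $\mathcal E_1,\mathcal E_2,\dots$ are completed. The leftover maps halt with total probability at most $1/4$ on any input. Let $q_j=\Tr\mathcal E_j(\sigma)$ and $\sigma_j=\mathcal E_j(\sigma)/q_j$, with $\sigma_j=I/2^m$ if $q_j=0$. These are $m$ qubit models with $\K'(\sigma_j)\lea n$. By Theorem \ref{thr:tradeoff}(a) there is a message $\psi$ such that
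$$\dd'_{4\eps}(\psi|\sigma_j)\geq\Lambda\ \text{ for all }j,\qquad\Lambda=m-2\log n-384\eps n-O(\log m).$$
Consider $T=\sum_j\mathcal E_j^*(\tb'_{\sigma_j})$, where $\mathcal E_j^*$ is the adjoint map. We have $\Tr\sigma T\le\sum_jq_j\le1$. So $T$ is a $\sigma$-test, and $\K(T|\sigma)\lea\K(\Dec|\sigma)$.

Let $\rho$ be an $\eps$-codeword for $\psi$, and write $\mathcal E_j(\rho)=p_j\rho_j$ with $\rho_j$ a density matrix. Then
$$\sum_jp_j\geq\frac34-\eps,\qquad\sum_jp_j\big(1-\bra\psi\rho_j\ket\psi\big)\le\eps.$$
By Markov's inequality, the indices with $\bra\psi\rho_j\ket\psi\geq1-4\eps$ have total probability at least $\frac12-\eps\geq\frac14$. Therefore
$$\Tr\rho T=\sum_jp_j2^{\dd'(\rho_j|\sigma_j)}\geq2^{\Lambda-2},$$
and (\ref{eq:univ}) finishes the proof.

(b) Let $\ell=\lfloor(n-m)/2\rfloor$, so that $\ell\geq n/6$ and $3^\ell\le2^{n-m}$. Let $r=\min\{m,\lfloor\eps\ell/c_1\rfloor\}$. Put $\eta=\sum_{j=1}^{2^m}1/j\le m+1$ and
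$$\zeta=\frac1\eta\sum_{j=1}^{2^m}\frac{\ket j\bra j}j,\qquad\sigma=3^{-\ell}\sum_{s<3^\ell}\ket s\bra s\otimes\zeta,$$
where the two registers have $n-m$ and $m$ qubits. The $j$th largest eigenvalue of an $m$ qubit model $\nu$ is at most $1/j$, and $\zeta$ is positive definite. So a search finds an elementary unitary $U_\nu$ with $\nu\le2\eta\,U_\nu\zeta U_\nu^*$. Define
$$T(s,\nu)=\frac1{2\eta}\,U_\nu\bra s\tb_\sigma\ket sU_\nu^*,$$
where $\bra s\cdot\ket s$ acts on the first register. This is a test family on $m$ qubits, because
$$\sum_s\Tr\nu_sT(s,\nu_s)\le\sum_s\Tr\big(\zeta\bra s\tb_\sigma\ket s\big)=3^\ell\Tr\sigma\tb_\sigma\le3^\ell.$$
The decoder runs the algorithm of Lemma \ref{lmm:models} on this family. When $\nu_s$ appears, it enumerates the map $\rho\mapsto U_{\nu_s}\bra s\rho\ket sU_{\nu_s}^*$. The sum of these maps does not increase the trace, and $\K(\Dec|\sigma)\lea\K(m,r)=O(\log m)$.

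Given a message $\psi$, take $s$ and $\phi$ from Lemma \ref{lmm:models}. The state $\ket s\otimes U_{\nu_s}^*\ket\phi$ is decoded to $\phi$, so it is an $\eps$-codeword for $\psi$. Its deficiency is at most $\log(2\eta c_1\Gamma)$, where $\Gamma=1+m2^{m-r}/\ell^2$. Since $\ell\geq n/6$, and either $r=m$ or $r>\eps n/(6c_1)-1$, this is the stated bound.
\qed

\section{Discussion}

The theorem of \cite{Epstein23} left two ways to avoid quantum outliers: change the model, or use an exotic code. Theorems \ref{thr:universal} and \ref{thr:tradeoff} give the cost of the first. Theorem \ref{thr:codes} gives the cost of the second, when the decoder remains computable and simple given the source. With zero error, logarithmic deficiency for all $m$ qubit messages requires codewords of length $2^{m/2}$, up to a factor polynomial in $m$, and this length suffices for a suitable source. If $n=O(m)$, $\eps\to0$ and $\K(\Dec|\sigma)=o(m)$, then some message forces deficiency $(1-o(1))m$.

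Part of the phenomenon comes from the fact that one state can carry many witnesses at once, as a probability distribution also can. Indeed, at $\eps=0$ the proofs give the same law $n-2\log k$ when the data are mixed states. Purity is essential in Theorem \ref{thr:codes}(a). An encoder could transmit a distribution by sampling one string from it, but almost every branch of a decoder for a pure message has to reproduce nearly the whole superposition.

Two questions remain. We have not determined the constant in the term $\Theta(\eps k)$. Also, Theorem \ref{thr:codes}(b) uses a specially chosen source, and for a prescribed source the unavoidable deficiency may exceed the bound in (a). It would be interesting to express it in terms of the spectrum of the source.

\end{document}
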